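# Arbitrary Pole Placement in Generic Internal Models of Uniformly Recurrent Exosystems Requires Finitely Many Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the poles of a generic internal model can be assigned freely. Recent nonadaptive regulators accept every Hurwitz polynomial of the right degree, but need steady-state inputs with finitely many harmonics. The general existence theory has no such restriction, but excludes a null set of poles. We show that the two advantages cannot be combined. If the steady-state input along a uniformly recurrent motion of a smooth, possibly nonlinear, exosystem is not a trigonometric polynomial, then in every order some controllable Hurwitz pair admits no output mapping. For analytic systems whose compact invariant uncertainty set has nonempty interior and consists of such motions, free assignment in some order is equivalent to a uniform bound on the number of harmonics. A stability margin $\alpha$ restores the freedom for analytic plants driven by harmonic oscillators with unknown bounded frequencies: all pairs with that margin work beyond an order $O(\alpha^{-1}\log^3(1/\alpha))$. For one oscillator with frequency bounded away from zero, the bound improves to $O(\log(1/\alpha))$, which is sharp. Finally, we locate infinitely many forbidden poles for a damped pendulum.

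## I. Introduction

In output regulation, a plant must follow references and reject disturbances produced by an autonomous exosystem. A robust regulator does this by containing a model of the steady-state input [1], [2]. A finite-dimensional linear model can sustain only finitely many harmonics, which explains the polynomial conditions of the classical nonlinear theory [3], [4]. The generic internal model of Marconi, Praly and Isidori [5] removes this limitation. It consists of a stable linear filter $\dot\eta=M\eta+Nu$ and a nonlinear output mapping $\chi$ that recovers the steady-state input from the filter state.

Two kinds of results describe how $M$ may be chosen. The first covers general steady-state inputs. Building on the Kazantzis–Kravaris/Luenberger (KKL) observer theory of [6], it is shown in [5] that a continuous $\chi$ exists for a filter of order $2n_\mu+2$, where $n_\mu$ is the dimension of the signal generator. The poles must lie to the left of a threshold and outside an unspecified null set. For observers, a generic result of lower order is given in [7]. Results without an exceptional set use observability assumptions and special filters, namely sufficiently fast ones [6], [8] or, for analytic systems, long cascades with one repeated pole [7].

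The second kind assumes finitely many harmonics of unknown frequency and computes $\chi$ from a Hankel matrix [9]–[11]. Lu, Guay, Harry, Wang and Cooper [12] use two such models to regulate second-order nonlinear systems, and [13] treats output-feedback systems of any relative degree. In [11]–[13] there is no exceptional set: for $n$ modes, any Hurwitz polynomial of degree $2n$ is allowed.

In this paper, we ask whether this freedom survives beyond finitely many harmonics if the order is increased. A dimension count suggests that it should, since each added pole imposes another equation on a failure. To our knowledge, the question has not been studied. We obtain three results.

First, the freedom does not survive. One uniformly recurrent motion whose steady-state input is not a trigonometric polynomial produces a failing filter in every order (Theorem 1). With that filter, no choice of output mapping or gains makes the regulator of [12] exact (Corollary 1).

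Second, suppose that the data are analytic, all motions are uniformly recurrent, and the uncertainty set has nonempty interior. Then a uniform bound on the number of harmonics is necessary and sufficient for free pole placement (Theorem 2). In contrast to the linear theory [3], [4], the necessity holds although $\chi$ is an arbitrary nonlinear function.

Third, for analytic plants driven by harmonic oscillators, all filters with a prescribed stability margin work once the order is large enough, without any observability assumption (Theorem 3). We bound this order, and the bound is sharp for one oscillator (Proposition 1).

The main step is a statement about zeros of Laplace transforms of recurrent signals. Its proof borrows the averaging idea behind Frostman's theorem [14, Ch. II]. It also compares the transforms of the past and the future on the imaginary axis, in the spirit of the reflectionless property in [15]. The upper bounds use Bautin's idea of counting zeros through a Noetherian ideal, as developed in [16].

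Section II states the problem, and Section III contains the results and their proofs. Section IV applies them to oscillators, and Section V concludes.

**Notation:** $\imath$ is the imaginary unit, $\mathbb C_+=\{s:\operatorname{Re}s>0\}$, and $y^\pm=\max\{\pm y,0\}$. Zeros are counted with multiplicity. A *trigonometric polynomial with at most $n$ modes* is a function $\sum_{j=1}^nC_je^{\imath\omega_jt}$ with real $\omega_j$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. Problem Formulation and Assumptions

Consider the plant of [12], with a possibly nonlinear exosystem:
$$
\begin{aligned}
\dot x_1&=x_2, & \dot x_2&=f(x_1,x_2,v,w)+b(v,w)u,\\
\dot v&=\mathcal S(v,\sigma), & e&=x_1-h(v,w).
\end{aligned}\tag{1}
$$
All functions are globally defined and smooth, $b>0$, and $w,\sigma$ are constant uncertain parameters. The vector $\mu=\operatorname{col}(v,w,\sigma)$ ranges over a compact set $\mathbb X\subset\mathbb R^{n_\mu}$ that is invariant, in both time directions, under the exosystem flow $\phi_t$. A dot over a function of $\mu$ denotes its derivative along this flow. The regulator equations give
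$$
\mathbf x_1=h,\qquad \mathbf x_2=\dot h,\qquad \mathbf u=b^{-1}\big(\ddot h-f(h,\dot h,v,w)\big).
$$
The signals $t\mapsto\mathbf u(\phi_t\mu)$, $\mu\in\mathbb X$, are the *steady-state inputs*.

A *pair of order $\ell$* is a controllable pair $(M,N)\in\mathbb R^{\ell\times\ell}\times\mathbb R^\ell$ with $M$ Hurwitz. Its steady state is
$$
\eta^\star(\mu)=\int_0^\infty e^{M\tau}N\,\mathbf u(\phi_{-\tau}\mu)\,d\tau .
$$
We call the pair *admissible* if $\mathbf u=\chi\circ\eta^\star$ on $\mathbb X$ for some continuous $\chi:\mathbb R^\ell\to\mathbb R$. The regulator of [12] has the form
$$
\begin{aligned}
\dot\eta_1&=M_1\eta_1+N_1x_2, & \zeta&=x_2-\chi_1(\eta_1)+\rho(e)e,\\
\dot\eta_2&=M_2\eta_2+N_2u, & u&=\chi_2(\eta_2)-K(\zeta)\zeta .
\end{aligned}\tag{2}
$$
It contains one internal model for $\mathbf x_2$ and one for $\mathbf u$. We state the theorems for $\mathbf u$; they hold for $\mathbf x_2$ with the same proofs.

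**Problem 1.** Determine when there is an order $\ell$ such that every pair of order $\ell$ is admissible. More generally, for $0<\alpha\le1/2$, estimate the least integer $\ell(\alpha)$ such that every pair of order at least $\ell(\alpha)$ with poles in $\{\operatorname{Re}s\le-\alpha\}$ is admissible.

A *minimal set* is a nonempty compact invariant set with no proper subset of the same kind. The motions in minimal sets are the *uniformly recurrent* ones. They include all periodic and quasi-periodic motions. Each of the following assumptions is used only where it is named.

**Assumption 1.** Every point of $\mathbb X$ lies in a minimal set.

**Assumption 2.** The functions $f,b,h,\mathcal S$ are real analytic.

**Assumption 3.** $\mathcal S(v,\sigma)=\operatorname{diag}(\sigma_1S_0,\dots,\sigma_qS_0)v$, where $S_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

**Remark 1.** Assumption 1 holds under Assumption 3. It also holds for the exosystems of [12], which are linear with simple imaginary eigenvalues. In both cases the orbit closures are tori carrying minimal linear flows. Constant exogenous signals can be included in $w$.

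## III. Main Results

### A. Admissibility and zeros

For $\mu,\mu'\in\mathbb X$ and $s\in\mathbb C_+$, let
$$
G_{\mu,\mu'}(s)=\int_0^\infty e^{-s\tau}\big[\mathbf u(\phi_{-\tau}\mu)-\mathbf u(\phi_{-\tau}\mu')\big]d\tau .
$$
The following criterion is the standard starting point of [5], [6].

**Lemma 1.** *One has $\eta^\star(\mu)=\eta^\star(\mu')$ if and only if $G_{\mu,\mu'}$ vanishes at each eigenvalue of $-M$ to at least its algebraic multiplicity. A pair is admissible if and only if this never occurs with $\mathbf u(\mu)\ne\mathbf u(\mu')$. In particular, if all steady-state inputs are trigonometric polynomials with at most $n$ modes, then all pairs of order at least $2n$ are admissible.*

*Proof.* We have $\eta^\star(\mu)-\eta^\star(\mu')=G_{\mu,\mu'}(-M)N$. Since $N$ is cyclic, this vector vanishes exactly when $G_{\mu,\mu'}(-M)=0$. The minimal and characteristic polynomials of $M$ coincide, which gives the first claim.

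If $\mathbf u$ is constant on the fibres of $\eta^\star$, compactness of $\mathbb X$ makes the induced function on $\eta^\star(\mathbb X)$ continuous, and Tietze's theorem extends it. The converse is immediate.

In the last case, if $\mathbf u(\mu)\neq\mathbf u(\mu')$, then $G_{\mu,\mu'}$ is a nonzero strictly proper rational function of degree at most $2n$. It has at most $2n-1$ zeros. ∎

### B. Recurrent signals whose transforms have few zeros

Fix a minimal set $X\subset\mathbb X$ and an ergodic invariant probability measure $\mathbb P$ on $X$, with expectation $\mathbb E$. By minimality, $\mathbb P$ has full support and all forward and backward orbits are dense. Open sets are taken relative to $X$.

Let $\mathcal C^1$ consist of the continuous functions on $X$ with a continuous derivative along the flow. Then $\mathbb E\dot Y=0$ for $Y\in\mathcal C^1$. In $L^2(\mathbb P)$, the spectral theorem gives
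$$
Y\circ\phi_t=\int e^{-\imath\lambda t}\,dP(\lambda)Y .
$$
We call $\|P(\cdot)Y\|_2^2$ the *spectral measure* of $Y$ and write $P_\omega=P(\{\omega\})$.

For a real $g\in\mathcal C^1$, define the transforms of the past and of the future on $\mathbb C_+$ by
$$
G(\mu,s)=\int_0^\infty e^{-s\tau}g(\phi_{-\tau}\mu)\,d\tau,\qquad
F(\mu,s)=\int_0^\infty e^{-s\tau}g(\phi_\tau\mu)\,d\tau .
$$
They satisfy
$$
\dot G=-sG+g,\qquad \dot F=sF-g,\qquad \lim_{s\to+\infty}sG=g. \tag{3}
$$
We study the following hypothesis.

**(H)** There are a nonempty open set $U$ and an integer $L$ such that, for all $\mu\in U$, $g(\mu)\ne0$ and $G(\mu,\cdot)$ has at most $L$ zeros in $\mathbb C_+$.

Under (H), choose a point of $U$ at which the number of zeros is largest, and surround those zeros by small discs. By Hurwitz's theorem, the discs contain equally many zeros for nearby $\mu$, and hence contain all of them. After shrinking $U$ and multiplying $g$ by a nonzero constant, we may therefore assume that:

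- $|g|\le1$ on $X$ and $g\ge\gamma>0$ on $U$;
- for $\mu\in U$, all zeros of $G(\mu,\cdot)$ lie in one compact set $\mathcal Z\subset\mathbb C_+$.

Choose a nonempty open set $U_1$ and $\delta\in(0,1]$ with $\phi_tU_1\subset U$ for $|t|\le\delta$.

**Lemma 2.** *Under (H), there are $a_0,C>0$ such that, for almost every $\mu\in U_1$,*
$$
|F(\mu,s)|^2\le(1+C\operatorname{Re}s)\,|G(\mu,s)|^2\qquad\text{whenever }0<\operatorname{Re}s\le a_0. \tag{4}
$$

*Proof.* **Step 1: $G$ is rarely small.** Let $H=(s+1)G$. Fix $s\in\mathbb C_+$ and $0<\varepsilon\le\gamma/4$, and put $R=|s+1|\ge\max\{1,|s|\}$. Split an orbit segment of duration $\delta$ contained in $U$ into at most $5R/\gamma$ intervals of length at most $\gamma/(4R)$.

Suppose that $|G|\le\varepsilon/R$ at some time in one of these intervals. By (3), $|G|\le\gamma/(2R)$ for the rest of the interval, so $\frac{d}{dt}\operatorname{Re}G\ge\gamma/2$ there. Thus $|H|\le\varepsilon$ holds for a time at most $4\varepsilon/(\gamma R)$ in each interval, and at most $20\varepsilon/\gamma^2$ in total.

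Every segment of duration $\delta$ that meets $U_1$ lies in $U$. Invariance of $\mathbb P$ therefore gives $\mathbb P(U_1\cap\{|H|\le\varepsilon\})\le20\varepsilon/(\gamma^2\delta)$. Consequently,
$$
\sup_{s\in\mathbb C_+}\mathbb E\big[1_{U_1}(\log^-|H(\cdot,s)|)^2\big]<\infty. \tag{5}
$$

**Step 2: a lower bound for $G$.** Identify $\mathbb C_+$ with the unit disc by $s=(1+z)/(1-z)$. Circles carry normalized arc length, $\mathbb T$ is the unit circle, $\mathcal P$ is the Poisson integral, and an asterisk denotes nontangential boundary values. We use the standard facts on the Nevanlinna and Smirnov classes in [14, Chs. I–II].

For $\mu\in U_1$, let $B_\mu(s)=\prod_j(s-s_j)/(s+\bar s_j)$, where the $s_j$ are the zeros of $G(\mu,\cdot)$. The function $V_\mu=\log|H/B_\mu|$ is harmonic, and $V_\mu^-\le\log^-|H|$. Its value at $z=0$ is bounded above uniformly in $\mu$, by the maximum principle on a circle enclosing $\mathcal Z$.

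The circle means of the subharmonic function $(V_\mu^-)^2$ increase with the radius. By (5) and Fatou's lemma, they are bounded by a function $\Lambda(\mu)$ that is integrable on $U_1$. For almost every $\mu\in U_1$, it follows that $V_\mu$ is the Poisson integral of a finite measure with nonnegative singular part. Hence $G(\mu,\cdot)$ belongs to the Nevanlinna class. Since $s+1$ is outer,
$$
\log|G/B_\mu|\ge\mathcal P[\log|G^*|],\qquad
\int_{\mathbb T}\log^+|G^*|\le C+\Lambda(\mu)^{1/2}. \tag{6}
$$

Let $F_T(\mu,s)=\int_0^Te^{-s\tau}g(\phi_\tau\mu)\,d\tau$, which is entire in $s$. By (3),
$$
G(\phi_T\mu,s)=e^{-sT}\big[G(\mu,s)+F_T(\mu,-s)\big].
$$
Finitely many sets $\phi_TU_1$ with $T\ge0$ cover $X$. Therefore $G^*$ exists almost everywhere on $X\times\mathbb T$, and $\log^+|G^*|$ is integrable there. Moreover, for each $T\geq 0$, almost everywhere,
$$
F_T(\mu,\imath\omega)=e^{-\imath\omega T}G^*(\phi_T\mu,-\imath\omega)-G^*(\mu,-\imath\omega). \tag{7}
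$$

**Step 3: an upper bound for $F$.** By (7) and invariance, the functions $\log^+|F_T|$, $T\in\mathbb N$, are uniformly integrable on $X\times\mathbb T$. By de la Vallée Poussin's criterion, there is a convex increasing $\Phi\geq0$ with $\Phi(y)/y\to\infty$ and
$$
\sup_T\,\mathbb E\int_{\mathbb T}\Phi(\log^+|F_T|)<\infty .
$$
Each $F_T$ is bounded and analytic in $\mathbb C_+$, so subharmonicity gives the same bound on every circle $|z|=r<1$. Let $T\to\infty$, and then use monotone convergence as $r\to1$. For almost every $\mu$, the circle means of $\Phi(\log^+|F|)$ are bounded. Thus $F(\mu,\cdot)$ belongs to the Smirnov class, and
$$
\log|F|\le\mathcal P[\log|F^*|]. \tag{8}
$$

**Step 4: the boundary moduli agree.** Put $Z(\mu,\omega)=F^*(\mu,\imath\omega)+G^*(\mu,-\imath\omega)$. The identity $F(\mu,s)=F_1(\mu,s)+e^{-s}F(\phi_1\mu,s)$ and (7) give
$$
Z(\phi_1\mu,\omega)=e^{\imath\omega}Z(\mu,\omega)\quad\text{almost everywhere}.
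$$
For almost every $\omega$, the function $Z/(1+|Z|)$ is therefore either zero or an eigenfunction of $Y\mapsto Y\circ\phi_1$ with eigenvalue $e^{\imath\omega}$. A unitary operator on a separable space has only countably many eigenvalues. Hence $Z=0$ almost everywhere.

Since $g$ is real, $|F^*|=|G^*|$ almost everywhere. Now (6) and (8) yield $|F|\le|G|/|B_\mu|$ for almost every $\mu\in U_1$. Finally,
$$
|B_\mu(s)|^{-2}=\prod_j\Big(1+\frac{4\operatorname{Re}s\,\operatorname{Re}s_j}{|s-s_j|^2}\Big).
$$
There are at most $L$ factors and $s_j\in\mathcal Z$, so (4) follows. ∎

Inequality (4) says that, on $U_1$, the past nearly dominates the future at every frequency. Stationarity forces the two to have equal mean square. The next lemma shows that these facts leave room for only finitely many frequencies.

**Lemma 3.** *Under (H), the spectral measure of $g$ has finite support.*

*Proof.* Let $s=a+\imath\omega$ with $0<a\le a_0$ and $\omega\ne0$. Constants below are independent of $s$. Write $G=G(\cdot,s)$ and $F=F(\cdot,\bar s)$, noting that $|F(\cdot,\bar s)|=|F(\cdot,s)|$. Set
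$$
\Pi=G+F,\qquad D=|G|^2-|F|^2,\qquad W=a(|G|^2+|F|^2).
$$
Then
$$
\Pi=\int_{\mathbb R}e^{-a|\tau|+\imath\omega\tau}\,g\circ\phi_\tau\,d\tau
=\int\frac{2a}{a^2+(\omega-\lambda)^2}\,dP(\lambda)g. \tag{9}
$$
By (3), $\dot\Pi=-\imath\omega\Pi-a(G-F)$, and
$$
|\dot\Pi+\imath\omega\Pi|\le2,\qquad
\tfrac{d}{dt}|\Pi|^2=-2aD,\qquad
\dot D=-2W+2g\operatorname{Re}\Pi. \tag{10}
$$
In particular, $\mathbb ED=0$ and $\mathbb EW=\mathbb E[g\operatorname{Re}\Pi]$.

**Step 1: $D$ is small on $U_1$.** Choose a nonzero $\varphi_0\in\mathcal C^1$ with $0\le\varphi_0\le1$ that vanishes outside $U_1$. By minimality, there are $T,c_0>0$ such that $\int_0^T\varphi_0\circ\phi_t\,dt\ge c_0T$ on $X$. Let $\theta$ be the reciprocal of this integral, and define
$$
\varphi=\varphi_0\int_0^T\theta\circ\phi_{-t}\,dt,\qquad
\psi=\int_0^T\!\!\int_0^t(\theta\circ\phi_{-\tau})(\varphi_0\circ\phi_{t-\tau})\,d\tau\,dt .
$$
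Then $\varphi_0\le\varphi\le\varphi_0/c_0$ and $\psi\in\mathcal C^1$. Invariance and the identity $D\circ\phi_t=D+\int_0^t\dot D\circ\phi_\tau\,d\tau$ give
$$
\mathbb E[\varphi D]=\mathbb E\Big[\theta\int_0^T(\varphi_0D)\circ\phi_t\,dt\Big]=\mathbb ED+\mathbb E[\psi\dot D]=\mathbb E[\psi\dot D].
$$
Put $\mathcal E(s)=|\mathbb E[g\Pi]|+|\mathbb E[\psi g\Pi]|$, so that $\mathbb EW\le\mathcal E(s)$. Lemma 2 gives $D^-\le CW$ almost everywhere on $U_1$. With (10), we obtain
$$
\mathbb E[\varphi_0|D|]\le\mathbb E[\varphi D]+2\,\mathbb E[\varphi D^-]\le C\mathcal E(s). \tag{11}
$$

**Step 2: a bound for $\Pi$.** Let
$$
Y=\varphi_0^2\,\frac{\operatorname{Re}\Pi}{\sqrt{1+|\Pi|^2}},\qquad
Q(z)=\frac{(\operatorname{Re}z)^2}{\sqrt{1+|z|^2}} .
$$
We have $|Y|\le1$, and (10) gives $|\dot Y|\le C(1+|\omega|)\varphi_0$. Insert (10) into $\mathbb E[Y\dot D]=-\mathbb E[\dot YD]$. Since $g\ge\gamma$ on $U_1$, (11) yields
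$$
\mathbb E[\varphi_0^2Q(\Pi)]\le C(1+|\omega|)\,\mathcal E(s). \tag{12}
$$

Let $T_\omega$ be the least multiple of $\pi/|\omega|$ that is at least $T$. Along every orbit, the mean of $\varphi_0^2$ over $[0,T_\omega]$ is at least $c_1=c_0^2/2$. For any phase $\vartheta$, the inequality $|\cos(\omega t-\vartheta)|<c_1/2$ holds on a fraction at most $c_1/2$ of this interval. The mean of $(\varphi_0^2\circ\phi_t)\cos^2(\omega t-\vartheta)$ is therefore at least $c_1^3/8$.

The function $Q$ is globally Lipschitz, $|\Pi\circ\phi_t-e^{-\imath\omega t}\Pi|\le2t$ by (10), and
$$
Q(e^{-\imath\omega t}\Pi)\ge(|\Pi|-1)^+\cos^2(\omega t-\arg\Pi).
$$
Averaging the left side of (12) over the shifts $t\in[0,T_\omega]$ thus gives
$$
\mathbb E|\Pi|\le C(1+|\omega|)\,\mathcal E(s)+C(1+|\omega|^{-1}). \tag{13}
$$

**Step 3: there are finitely many atoms.** By (9), $a\Pi/2\to P_\omega g$ in $L^2$ as $a\to0$. By ergodicity, $|P_\omega g|$ is constant almost everywhere. Multiply (13) by $a/2$ and let $a\to0$. For every $\omega\ne0$ with $P_\omega g\ne0$, we obtain
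$$
1\le C(1+|\omega|)\big(\|P_\omega g\|_2+\|P_\omega(\psi g)\|_2\big).
$$
Both $g$ and $\psi g$ lie in $\mathcal C^1$, and differentiation multiplies their $P_\omega$-components by $-\imath\omega$. By Bessel's inequality, the right side is square summable over $\omega$. Hence there are finitely many atoms.

**Step 4: there is no continuous part.** By (9), $\int_{\mathbb R}\mathcal E(a+\imath\omega)\,d\omega\le C$. Let $\xi$ be smooth with support in a compact interval $I\not\ni0$. By (13),
$$
\sup_{0<a\le a_0}\mathbb E\int_I|\Pi|\,d\omega<\infty. \tag{14}
$$
Put $\hat\xi(\tau)=\int\xi(\omega)e^{\imath\omega\tau}d\omega$ and $g_\xi=\int\hat\xi(\tau)\,g\circ\phi_\tau\,d\tau$. Dominated convergence gives
$$
g_\xi(\phi_t\mu)=\lim_{a\to0}\int e^{-\imath\omega t}\xi(\omega)\,\Pi(\mu,a+\imath\omega)\,d\omega .
$$
By (14) and Fatou's lemma, for almost every $\mu$ the measures $\xi\Pi\,d\omega$ are bounded along a sequence $a\to0$. Taking a weak limit, we find a finite complex measure $\varrho_\mu$ with $g_\xi(\phi_t\mu)=\int e^{-\imath\omega t}d\varrho_\mu(\omega)$. As in Wiener's lemma,
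$$
\lim_{R\to\infty}\frac1R\int_0^Rg_\xi(\phi_{t+\tau}\mu)\,\overline{g_\xi(\phi_t\mu)}\,dt
=\sum_\omega|\varrho_\mu(\{\omega\})|^2e^{-\imath\omega\tau}.
$$
By Birkhoff's theorem, for almost every $\mu$ and all rational $\tau$, the left side is the Fourier transform of the spectral measure of $g_\xi$. That measure is therefore purely atomic. It equals $|2\pi\xi|^2$ times the spectral measure of $g$. Since $\xi$ is arbitrary, the latter is purely atomic, and Step 3 completes the proof. ∎

### C. Necessity of finitely many harmonics

**Theorem 1.** *Let $X\subset\mathbb X$ be a minimal set on which some steady-state input is not a trigonometric polynomial. Then there are two points $\mu,\mu'$ on one orbit in $X$, with $\mathbf u(\mu)\ne\mathbf u(\mu')$, such that for every $\ell\ge1$ some pair of order $\ell$ with distinct poles satisfies $\eta^\star(\mu)=\eta^\star(\mu')$. For these pairs no output mapping exists, continuous or not.*

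*Proof.* Suppose that the spectral measure of $\mathbf u$ had finite support $\Omega$. Then almost every steady-state input would lie in the span of $e^{-\imath\omega t}$, $\omega\in\Omega$. The points with this property form a closed invariant set, which must be $X$. This contradicts the hypothesis, so the support is infinite.

The spectral measure of $g=\mathbf u-\mathbf u\circ\phi_{T_0}$ is $|1-e^{-\imath\lambda T_0}|^2$ times that of $\mathbf u$. For $T_0=1$ and $T_0=\sqrt2$, these factors vanish together only at $\lambda=0$. Fix one of the two values for which the spectral measure of $g$ has infinite support. Note that $G(\mu,\cdot)=G_{\mu,\phi_{T_0}\mu}$.

Let $y=G(\cdot,1)$. Since $\dot y=-y+g$, $\mathbb Eg=0$ and $g\not\equiv0$, the function $y$ takes both signs. If $gy\ge0$ held everywhere, $e^{2t}y^2$ would be nondecreasing along orbits. An orbit starting in $\{y>0\}$ could then never enter $\{y<0\}$, contrary to minimality. Hence the open set $U_0=\{gy<0\}$ is nonempty. By (3), $G(\mu,\cdot)$ has a real zero in $(1,\infty)$ for every $\mu\in U_0$.

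For each $L$, consider the points of $U_0$ at which $G(\mu,\cdot)$ has more than $L$ zeros. They form an open set by Hurwitz's theorem. This set is dense in $U_0$, since otherwise (H) would hold and contradict Lemma 3. By Baire's theorem, there is $\mu\in U_0$ for which $G(\mu,\cdot)$ has infinitely many distinct zeros.

The zero set is symmetric under conjugation and contains a real point. It therefore has a symmetric subset $\{s_1,\dots,s_\ell\}$ of every finite size $\ell$. Take the companion pair of $\prod_j(s+s_j)$, and let $\mu'=\phi_{T_0}\mu$. Lemma 1 gives $\eta^\star(\mu)=\eta^\star(\mu')$, whereas $\mathbf u(\mu)-\mathbf u(\mu')=g(\mu)\ne0$. ∎

The stabilizer cannot compensate for such a filter.

**Corollary 1.** *In the setting of Theorem 1, let $(M_2,N_2)$ be one of the pairs it provides, and let $(M_1,N_1,\chi_1)$ be a generic internal model for $\mathbf x_2$ on $X$, with $\chi_1$ continuous. For any continuous $\chi_2,K,\rho$, no bounded solution of (1)–(2) with $\mu(0)\in X$ satisfies $e(t)\to0$.*

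*Proof.* Along a bounded solution, $\dot e$ and $\ddot e$ are uniformly continuous. If $e\to0$, Barbalat's lemma gives $\dot e\to0$ and $\ddot e\to0$. Thus $x_2-\mathbf x_2\to0$ and $u-\mathbf u\to0$. Both filters then approach their steady states, and $\zeta\to0$. By (2), $\mathbf u-\chi_2\circ\eta_2^\star$ vanishes on the $\omega$-limit set of $\mu(0)$, which is $X$. This contradicts Theorem 1. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\mathbb X$ has nonempty interior. The following are equivalent.*

1. *For some $\ell$, every pair of order $\ell$ is admissible.*
2. *For some $n$, the Hankel determinant $\Delta_n=\det[\mathbf u^{(j+l)}]_{j,l=0}^n$ of derivatives along the flow vanishes identically.*
3. *For some $n$, every steady-state input is a trigonometric polynomial with at most $n$ modes.*

*In that case, every pair of order at least $2n$ is admissible.*

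*Proof.* Assume 1. By Theorem 1 and Assumption 1, every steady-state input is a trigonometric polynomial. The closed sets $\{\Delta_n=0\}$ therefore cover $\mathbb X$. By Baire's theorem, one of them has an interior point. The corresponding $\Delta_n$ is analytic on $\mathbb R^{n_\mu}$, so it vanishes identically. This proves 2.

Assume 2. Along an orbit, $\Delta_n$ is the Wronskian of the analytic functions $\mathbf u,\dot{\mathbf u},\dots,\mathbf u^{(n)}$, which are thus linearly dependent. Each steady-state input then solves a constant-coefficient linear equation of order at most $n$. Since it is bounded on $\mathbb R$, statement 3 follows with the same $n$.

Lemma 1 shows that 3 implies 1 and gives the last assertion. ∎

**Remark 2.** Theorem 1 uses only the flow and the function $\mathbf u$, so it also applies to single-output KKL observers. For example, the position on the van der Pol limit cycle is not a trigonometric polynomial, because the cubic term would triple its highest frequency. With this output, the KKL transformation is noninjective for some pair of every order.

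**Remark 3.** Recurrence cannot simply be dropped from Theorem 1. For $\dot v=v(1-v)$ on $[0,1]$ and $\mathbf u=v$, distinct signals are ordered. The transforms of their differences have no positive real zeros, so every pair of odd order is admissible.

### D. Poles with a prescribed stability margin

We now bound the number of zeros that stay away from the imaginary axis. The bound must be uniform as the two signals approach each other, and the next lemma provides the normalization for this.

Let Assumptions 2 and 3 hold. Write $\nu=(\mu,\mu')$, $G_\nu=G_{\mu,\mu'}$, and
$$
g(t;\nu)=\mathbf u(\phi_t\mu)-\mathbf u(\phi_t\mu'),\qquad g_j(\nu)=\partial_t^jg(0;\nu).
$$
Let $\mathcal O$ be a bounded open box containing $\mathbb X\times\mathbb X$. We use two classical facts:

- the ring of germs of real-analytic functions along a compact box is Noetherian [17];
- an ideal of $C^\infty(\mathcal O)$ generated by finitely many real-analytic functions is closed [18, Ch. VI].

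**Lemma 4.** *Under Assumptions 2 and 3, there are integers $r\ge1$ and $p\ge0$, a compact set $\mathcal K\subset\mathcal O$, and a closed ideal $\mathcal I\subset C^\infty(\mathcal O;\mathbb C)$ containing $g(t;\cdot)$ for all $t$, such that, with $m=\max_{j<r}|g_j|$,*
$$
|y(\nu)|\le C\|y\|_{C^p(\mathcal K)}\,m(\nu),\qquad y\in\mathcal I,\quad \nu\in\mathbb X\times\mathbb X. \tag{15}
$$

*Proof.* By the first fact, there is $r$ such that all $g_j$ lie in the ideal $\mathcal I$ generated by $g_0,\dots,g_{r-1}$. By the second, $\mathcal I$ is closed.

Apply to $g(t;\cdot)$ a compactly supported distribution that annihilates $\mathcal I$. The result is an analytic function of $t$ with zero Taylor series, so it vanishes. By the Hahn–Banach theorem, $g(t;\cdot)\in\mathcal I$.

The map $(a_j)\mapsto\sum_{j<r}a_jg_j$ is a continuous surjection between the Fréchet spaces $C^\infty(\mathcal O;\mathbb C)^r$ and $\mathcal I$, and is therefore open. The image of the set where $\sum_j|a_j|<1$ on $\mathbb X\times\mathbb X$ thus contains a set $\{y\in\mathcal I:\|y\|_{C^p(\mathcal K)}<c\}$. Homogeneity gives (15). ∎

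**Theorem 3.** *Under Assumptions 2 and 3, there is a constant $C$, depending on the system and on $\mathbb X$, such that*
$$
\ell(\alpha)\le C\alpha^{-1}\log^3(1/\alpha),\qquad 0<\alpha\le1/2 .
$$
*If, in addition, $q=1$ and $\sigma>0$ on $\mathbb X$, then $\ell(\alpha)\le C\log(1/\alpha)$.*

*Proof.* Fix $\nu\in\mathbb X\times\mathbb X$ with $g_0(\nu)\ne0$, so that $m=m(\nu)>0$. By Lemma 1, it suffices to bound the number of zeros of $G_\nu$ in $\{\operatorname{Re}s\ge\alpha\}$. Constants are independent of $\nu$ and $\alpha$.

Fourier expansion in the $q$ rotation angles gives
$$
\mathbf u(\phi_t\mu)=\sum_{k\in\mathbb Z^q}u_k(\mu)e^{\imath\langle k,\sigma\rangle t}.
$$
By analyticity, the $C^p$ norm of $u_k$ on a fixed compact set is at most $Ce^{-\beta|k|}$ for some $\beta>0$. Hence
$$
G_\nu(s)=\sum_k\Big[\frac{u_k(\mu)}{s+\imath\langle k,\sigma\rangle}-\frac{u_k(\mu')}{s+\imath\langle k,\sigma'\rangle}\Big]. \tag{16}
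$$
The $\nu$-derivatives of $g(t;\nu)$ grow polynomially in $t$, so the integral defining $G_\nu(s)$ converges in $C^\infty(\mathcal O)$. As functions of $\nu$, $G_\nu(s)$ and its $s$-derivatives therefore belong to $\mathcal I$.

**Step 1: large zeros.** Let $R=C_1\log(1/\alpha)$ with $C_1$ large, and put $\Gamma(z)=sG_\nu(s)$ with $z=1/s$. The region $\operatorname{Re}s\ge\alpha$, $|s|\ge R$ becomes a convex set $\mathcal D$: the intersection of two discs, with the extreme point $0$ removed.

The terms of $\Gamma$ have the form $u_k/d_k$, where $d_k=1+\imath\langle k,\sigma\rangle z$. On $\mathcal D\times\mathcal K$, their derivatives of order at most $r$ in $z$ and at most $p$ in $\nu$ are bounded by
$$
C(1+|k|)^{p+r}e^{-\beta|k|}\max\{1,|d_k|^{-1}\}^{p+r+1}.
$$
If $|\langle k,\sigma\rangle|\le|s|/2$, then $|d_k|\ge1/2$. Otherwise $|k|\ge c|s|\ge cR$ and $|d_k|\ge\alpha/|s|\ge c\alpha/|k|$. The sum of the bounds is thus at most $C+C\alpha^{-p-r-1}e^{-cR}$. By (15), for all sufficiently large $C_1$,
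$$
|\Gamma^{(r)}|/r!\le C_2m\quad\text{on }\mathcal D, \tag{17}
$$
with $C_2$ independent of $C_1$.

By dominated convergence, $\Gamma^{(j)}(z)/j!\to(-1)^jg_j$ as $z\to0$ in $\mathcal D$, for $j\le r$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give
$$
\max_{1/(2R)\le z\le1/R}|\Gamma(z)|\ge c\,mR^{1-r}-C_2mR^{-r}. \tag{18}
$$
If $\Gamma$ had $r$ zeros in $\mathcal D$, the Hermite–Genocchi formula for divided differences and (17) would give $|\Gamma|\le C_2m(2/R)^r$ on $\mathcal D$. Fix $C_1$ so large that this contradicts (18) for all $R\ge R_0:=C_1\log2$, and so that $R_0\ge1$. Then $G_\nu$ has fewer than $r$ zeros with $\operatorname{Re}s\ge\alpha$ and $|s|\ge R$.

Taking $\alpha=1/2$ in (18) also provides a point $s_0\in[R_0,2R_0]$ with
$$
|G_\nu(s_0)|\ge c\,m. \tag{19}
$$

**Step 2: the remaining zeros.** By (15) and (16), $|G_\nu|\le C\alpha^{-p-1}m$ on the half-plane $\operatorname{Re}s>\alpha/2$. Consider a zero $s_j$ with $\operatorname{Re}s_j\ge\alpha$ and $|s_j|\le R$. At $s_0$, its Blaschke factor for this half-plane has squared modulus
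$$
1-\frac{4(s_0-\alpha/2)(\operatorname{Re}s_j-\alpha/2)}{|s_0+\bar s_j-\alpha|^2}\le1-\frac{c\,\alpha}{R^2}.
$$
Dividing out these factors and using (19) shows that there are at most $CR^2\alpha^{-1}\log(1/\alpha)$ such zeros. This proves the first bound.

**Step 3: one oscillator.** Let $q=1$ and $\sigma>0$ on $\mathbb X$. Choose $\mathcal O$ so that $\sigma,\sigma'>0$ on its closure, and put
$$
\Psi_\nu(s)=(1-e^{-2\pi s/\sigma})(1-e^{-2\pi s/\sigma'})\,G_\nu(s).
$$
Each factor reduces the transform of the corresponding periodic signal to an integral over one period. Hence $\Psi_\nu(s)$ is entire in $s$, with $C^p(\mathcal K)$ norm at most $Ce^{C|s|}$. It belongs to $\mathcal I$ for $s\in\mathbb C_+$, and therefore for all $s$, by analytic continuation and closedness.

By (15) and (19), $|\Psi_\nu(s)|\le Ce^{C|s|}m$ and $|\Psi_\nu(s_0)|\ge c\,m$. Jensen's formula on the disc $|s-s_0|\le6R$ gives at most $CR$ zeros in $|s|\le R$. Together with Step 1, this proves the second bound. ∎

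**Remark 4.** The constants in Theorem 3 are not explicit. The output mappings obtained are continuous, as in the semiglobal theory of [5]. We do not claim the smoothness of $\chi$ used in the global Lyapunov analysis of [12].

## IV. Application to the Duffing Oscillator and the Pendulum

Consider
$$
\dot x_1=x_2,\qquad \dot x_2=-wx_2-\kappa(x_1)+u,\qquad \dot v=\sigma S_0v,\qquad e=x_1-v_1, \tag{20}
$$
with a smooth restoring force $\kappa$. Let $\mathbb X=\{\|v\|\le A\}\times\mathbb W\times\mathbb S$, where $A>0$, the compact set $\mathbb W$ contains a positive number, and the compact set $\mathbb S\subset(0,\infty)$ contains $1$. The regulator equations give
$$
\mathbf u=-\sigma^2v_1+w\sigma v_2+\kappa(v_1).
$$

**Proposition 1.** *For system (20), the following hold.*

1. *There is an order in which all pairs are admissible if and only if $\kappa$ is a polynomial on $[-A,A]$.*
2. *Let $\kappa$ be odd and analytic, with $\kappa(A\sin t)=\sum_{k\ \mathrm{odd}}\kappa_k\sin kt$ and $\kappa_k>0$ for all large odd $k$. Fix a positive $w\in\mathbb W$. For large odd $k$ there are points*
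$$
s_k=\imath k+\frac{k\kappa_k}{2wA}\big(1+O(1/k)\big)\in\mathbb C_+ \tag{21}
$$
*such that no pair with distinct poles taken from $\{-s_k,-\bar s_k\}_k$ is admissible.*
3. *For $\kappa(y)=y/(1+y^2)$ and $A=1$, one has $c\log(1/\alpha)\le\ell(\alpha)\le C\log(1/\alpha)$ for all small $\alpha$.*

*Proof.* 1) If $\kappa$ is a polynomial on $[-A,A]$, apply Lemma 1. Conversely, Theorem 1 shows that $\kappa(A\cos t)$ is a trigonometric polynomial. Being even and $2\pi$-periodic, it is a polynomial in $\cos t$.

2) Take $\sigma=1$ and the given $w$. Let $\mu$ and $\mu'$ have $v=\operatorname{col}(0,A)$ and $v=\operatorname{col}(0,-A)$, respectively. Their steady-state inputs are opposite, $\mathbf u(\mu)=wA\neq0$, and
$$
\tfrac12G_{\mu,\mu'}(s)=\frac{A+wAs}{s^2+1}-\sum_{j\ \mathrm{odd}}\frac{j\kappa_j}{s^2+j^2}.
$$
On the disc $|s-\imath k|\le1/2$, the first term is $wA/(\imath k)+O(k^{-2})$. The terms with $j\le k/2$ contribute $O(k^{-2})$. The remaining terms are exponentially small in $k$, apart from the principal part $-\kappa_k/(2\imath(s-\imath k))$. With $\alpha_k=k\kappa_k/(2wA)$, we obtain
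$$
\frac{\imath k}{2wA}(s-\imath k)\,G_{\mu,\mu'}(s)=(s-\imath k)\big(1+O(1/k)\big)-\alpha_k .
$$
Rouché's theorem on the circle $|s-\imath k-\alpha_k|=\alpha_k/2$ gives a zero $s_k$, which satisfies (21) by the same formula. Its conjugate is also a zero, and Lemma 1 applies.

3) Taking the imaginary part of $\sum_{k\ \mathrm{odd}}z^k=z/(1-z^2)$ at $z=(\sqrt2-1)e^{\imath t}$ gives $\kappa_k=\sqrt2(\sqrt2-1)^k$. By (21), at least $c\log(1/\alpha)$ of the points $s_k$ have real part at least $\alpha$. Part 2 gives the lower bound, and Theorem 3 gives the upper bound. ∎

For the Duffing force $\kappa(y)=c_1y+c_2y^3$, the steady-state inputs have at most four modes. Every pair of order at least eight is admissible, in agreement with the design in [12].

For the pendulum, $\kappa(y)=\sin y$ and $\kappa_k=2J_k(A)$, where the Bessel function $J_k(A)$ is positive for $k\ge A$. The forbidden poles are asymptotic to
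$$
-\frac{kJ_k(A)}{wA}\pm\imath k,\qquad k\text{ odd}.
$$
Along the reference $A\sin t$, any filter with distinct poles from this family has steady state zero each time the pendulum passes its lowest point. The torque required at those instants alternates between $wA$ and $-wA$, so no output mapping can supply it. This happens for every amplitude $A>0$, however accurate the cubic approximation of $\sin y$ may be.

## V. Conclusion

The free choice of poles in Hankel-based nonadaptive regulators has been shown to depend on the finiteness of the steady-state spectrum. A uniformly recurrent steady-state input that is not a trigonometric polynomial yields inadmissible pairs in every order. Under the hypotheses of Theorem 2, a uniform bound on the number of harmonics characterizes free pole placement. For analytic plants driven by harmonic oscillators, a stability margin removes the exceptional set at a finite cost in order. For one oscillator with frequency bounded away from zero, the worst-case cost is logarithmic.

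Two quantitative questions remain open. Theorem 2 gives no explicit bound on $n$ in terms of $\ell$, and the true growth of $\ell(\alpha)$ for several oscillators is not determined.
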